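# A Sharp Nullity Threshold for Exact Continuous Penalties in ℓ₂-ℓ₀ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact continuous penalty replaces the ℓ₀ term of a regularized least squares problem, is chosen without knowing the data, keeps the global minimizers and creates no local minimizer. The separable exact penalties have been characterized, and all of them can leave arbitrarily poor local minimizers. How much better can one do if the penalty is only required to be computable in polynomial time? We show that the answer changes abruptly with the dimension of the kernel of the matrix. If this dimension is at least two, we construct an explicit exact penalty for which, whatever the data, every local minimizer is within ε of the global minimum. It is evaluated in time polynomial in the size of the problem and in log(1/ε), and nothing else is assumed on the matrix. For data on a prescribed grid, all nonglobal local minimizers disappear. If the dimension is zero or one, then, unless NP = RP, no exact penalty evaluated by a polynomial-time algebraic algorithm improves on the worst case of MCP over well-conditioned matrices by more than a constant factor.

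**Key words** ℓ₀-regularized least squares, exact penalties, nonseparable penalties, spurious local minimizers, underdetermined systems, computational complexity

## 1 Introduction

Given a nonzero matrix $A\in\mathbb R^{M\times N}$, a parameter $\lambda>0$ and data $d\in\mathbb R^M$, we study the minimization over $\mathbb R^N$ of

$$G_{\ell_0}(x):=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0, \tag{1}$$

where $\|x\|_0$ is the number of nonzero entries of $x$. A *penalty* is a continuous function $\Phi:\mathbb R^N\to\mathbb R$ that may depend on $A$ and $\lambda$, but not on $d$. It defines the relaxation

$$\tilde G(x):=\tfrac12\|Ax-d\|^2+\Phi(x). \tag{2}$$

Following Soubies, Blanc-Féraud and Aubert [16], we call $\Phi$ *exact* if, for every $d$,

$$\arg\min\tilde G=\arg\min G_{\ell_0}, \tag{P1}$$

$$\text{every local minimizer of }\tilde G\text{ is a local minimizer of }G_{\ell_0}. \tag{P2}$$

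The exact penalties of the separable form $\sum_i\phi_i(x_i)$ are characterized in [16]. Their lower envelope is the CEL0 penalty [15], a limiting case of the minimax concave penalty (MCP). These penalties remove some nonglobal local minimizers of (1), and those left by CEL0 are analyzed in [17]. Exactness has since been established for quadratic envelopes [1] and for Bregman relaxations with general data terms [5]. The landscape results for these relaxations [2, 3] assume restricted isometry or restricted strong convexity. They show that a suitable sparse critical point is globally optimal and that all other critical points have larger support, but they do not remove those other points.

Nonseparable penalties adapted to $A$ have also been considered. Sparse Bayesian penalties have fewer local minimizers than separable ones in the noiseless problem [19]. The penalty of [13] makes (2) convex, at the price of exactness. The convex hull of quadratic problems with indicator variables is described in [18], through a polytope with exponentially many vertices over which optimization is NP-hard. In another direction, bad local minimizers of a loss can be eliminated by adding variables [9, 7, 14]. Those modifications depend on the data, and they can send the bad minimizers to infinity.

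This leaves open how much an exact penalty can remove when it is not required to be separable. We measure what remains by

$$\operatorname{gap}(\Phi):=\sup\big\{G_{\ell_0}(\hat x)-\min G_{\ell_0}\;:\;d\in\mathbb R^M,\ \hat x\text{ a local minimizer of }\tilde G\big\}. \tag{3}$$

*How small can the gap of an exact penalty be, if the penalty must be evaluated in polynomial time?* To our knowledge this question has not been raised. Since (1) is NP-hard, one might expect the gap to be necessarily large. For underdetermined problems this is false.

**Contributions and outline** Section 2 specifies what we mean by a *tractable* family of penalties and shows that an exact penalty always has a positive gap.

Section 3 contains the main result. For every $A$ with $\dim\ker A\ge2$, hence whenever $N\ge M+2$, and every $\varepsilon>0$, we construct a locally Lipschitz exact penalty with gap at most $\varepsilon$ (Theorem 8). It is tractable (Theorem 11), it uses no additional variable, and the relaxation is coercive. For quantized data, the local minimizers of $\tilde G$ are precisely the global minimizers of $G_{\ell_0}$ (Corollary 9). For $\varepsilon=0$, the same holds for almost every $d$.

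Section 4 proves that the condition on the kernel is sharp. For nullity zero or one, tractable exact penalties have worst-case gap at least $c\lambda N$ unless NP = RP, even on matrices of condition number at most 2 (Theorem 13). Section 5 shows that MCP attains this order on such matrices, and that separable penalties admit no bound in terms of $\lambda$ and $N$ on general matrices.

**Notations and definitions**

- $\mathbb I_N=\{1,\dots,N\}$, $a_i$ is the $i$th column of $A$, and $A_S$ is the submatrix with columns in $S\subseteq\mathbb I_N$.
- $\sigma(x)$ is the support of $x$, and $\sharp S$ is the cardinality of $S$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa(A)$ is the ratio of the largest to the smallest nonzero singular value.
- $\mathcal I$ is the family of *independent* sets, that is, sets $S$ (including $\emptyset$) for which $A_S$ is injective.
- For $S\in\mathcal I$, $V_S$ is the range of $A_S$ and $P_S$ is the orthogonal projector onto $V_S$.
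- $x^S(d)$ is the least squares solution among vectors supported in $S$, and $g_S(d)=\frac12\|d-P_Sd\|^2+\lambda\sharp S$.

A dependent support can be reduced without changing $Ax$. Hence global minimizers of $G_{\ell_0}$ have independent supports, and

$$\min G_{\ell_0}=\min_{S\in\mathcal I}g_S(d). \tag{4}$$

Moreover, each $x^S(d)$ is a local minimizer of $G_{\ell_0}$ [11].

## 2 Preliminary analysis

We use the following model of computation, which is essentially Koiran's weak model over the reals [8].

**Definition 1** (tractable penalties). *Consider a family of penalties indexed by rational parameters ($A$, $\lambda$, and possibly $\varepsilon$) of total bit length $L$. It is* tractable *if a single algorithm, given the parameters and $x\in\mathbb R^N$, returns $\Phi(x)$ in $\operatorname{poly}(L)$ steps, under two rules.*

1. *A step is a bit operation, the loading of a computed rational number into a real register, or an operation $+,-,\times,\div$ or a sign test on real registers.*
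2. *Along each branch, every register is a quotient of two integer polynomials in $x$ of degree and coefficient length $\operatorname{poly}(L)$. The denominator does not vanish at the inputs following that branch.*

Rule 2 excludes the growth caused by repeated squaring. It implies that, for rational $x$, a Turing machine computes $\Phi(x)$ exactly in polynomial time. MCP, SCAD and Capped-ℓ₁ with efficiently computable rational parameters are tractable.

We first record two consequences of (P1) that do not rely on separability.

**Lemma 2** (optimal values). *If $\Phi$ satisfies* (P1) *for all $d$, then $\min\tilde G=\min G_{\ell_0}+\Phi(0)$ for all $d$.*

*Proof.* The functions $d\mapsto\frac12\|d\|^2-\min\tilde G$ and $d\mapsto\frac12\|d\|^2-\min G_{\ell_0}$ are finite, and they are convex as suprema of affine functions. At every $d$ they share the subgradient $A\hat x$, where $\hat x$ is a common minimizer. On any line their derivatives therefore agree almost everywhere, so they differ by a constant. At $d=0$ the minimizer is $0$, which identifies the constant. □

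**Proposition 3** (the gap is never zero). *If $\Phi$ satisfies* (P1) *for all $d$, then $\operatorname{gap}(\Phi)>0$.*

*Proof.* Take $a_i\neq0$ and $d_\delta=(1+\delta)\sqrt{2\lambda}\,a_i/\|a_i\|$ with $\delta\ge0$. Then $\min G_{\ell_0}=\lambda$. The global minimizers are the 1-sparse solutions of $Ax=d_\delta$, together with $0$ when $\delta=0$.

Fix $0<\rho<\sqrt{2\lambda}/\|A\|$, so that these 1-sparse solutions lie outside the closed ball of radius $\rho$. For $\delta=0$, (P1) gives $\tilde G(0)<\min_{\|x\|=\rho}\tilde G(x)$. This inequality persists for small $\delta>0$. Then $\tilde G$ has a local minimizer inside the ball, and it is not a global minimizer of $G_{\ell_0}$. □

An arbitrarily small gap is thus the most that an exact penalty can achieve.

## 3 When A has nullity at least two

In this section $\dim\ker A\ge2$, so $N\ge3$. The penalty will be the minimum of a base penalty and of one *bridge* for each pair of supports. A bridge opens a narrow valley between two least squares solutions, whatever the data. There are exponentially many bridges, but each one leaves in a direction of $\ker A$ that identifies it. As a result, fewer than $N^2$ of them matter at any given point.

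Fix linearly independent $u,v\in\ker A$ and put $C_{ij}=\begin{pmatrix}u_i&v_i\\u_j&v_j\end{pmatrix}$. Extend each $S\in\mathcal I$ to a maximal independent set $B(S)$ by scanning the columns in order. Let $X_S\in\mathbb R^{N\times M}$ be the pseudoinverse of $A_{B(S)}$, completed with zero rows outside $B(S)$. Then

$$AX_Sb=b\ \ (b\in\operatorname{ran}A),\qquad \sigma(X_Sb)\subseteq S\ \ (b\in V_S),\qquad x^S(d)=X_SP_Sd .$$

A kernel vector supported in $B(S)$ is zero, so $u$ and $v$ remain independent when restricted to the complement of $B(S)$. Therefore

$$\text{for every }S\in\mathcal I\text{ there are }i<j\text{ outside }B(S)\text{ such that }C_{ij}\text{ is invertible}. \tag{5}$$

Choose $K\ge\max\{4^N,\ \lambda N,\ \|A\|^2,\ \|u\|_1+\|v\|_1\}$ such that

$$\|X_Sb\|_1\le K\|b\|\quad\text{and}\quad\|C_{ij}^{-1}y\|_\infty\le K\|y\|_\infty \tag{6}$$

for all $b$, $y$, all $S\in\mathcal I$ and all invertible $C_{ij}$. Note that $K\ge64$. Finally, let

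$$w(s)=3s-s^2\quad(0\le s\le1),\qquad w(s)=s+1\quad(s\ge1).$$

This function is Lipschitz and strictly increasing, and $s\le w(s)\le3s$.

### 3.1 The base penalty

Define

$$\Theta(x):=\min_{S\in\mathcal I}\Big\{\lambda\sharp S+K\sum_{i\notin S}w(|x_i|)\Big\}. \tag{7}$$

We will use the following observation repeatedly: if $\hat x$ is a local minimizer of a minimum of functions, then it is a local minimizer of each function attaining that minimum at $\hat x$. As in [16], we then exclude points through strict concavity along a line.

**Lemma 4.** *Let $\hat x$ be a local minimizer of $\frac12\|A\cdot-d\|^2+\Theta$. Then $S=\sigma(\hat x)$ is independent, $\hat x=x^S(d)$, and $\Theta(\hat x)=\lambda\sharp S$.*

*Proof.* Let $S$ attain the minimum in (7) at $\hat x$. Then $\hat x$ locally minimizes

$$f(x)=\tfrac12\|Ax-d\|^2+K\sum_{i\notin S}w(|x_i|).$$

Let $i\notin S$. If $0<|\hat x_i|<1$, the second derivative of $f$ in $x_i$ is $\|a_i\|^2-2K<0$, which is impossible.

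If $|\hat x_i|\ge1$, then $Kw(|\hat x_i|)>\lambda$, so the minimality of $S$ forces $S\cup\{i\}$ to be dependent. There is then a kernel vector supported in $S\cup\{i\}$ with $i$th entry 1. Moving along it so as to reduce $|x_i|$ strictly decreases $f$, which is again impossible.

Thus $\sigma(\hat x)\subseteq S$, and the minimality of $S$ gives equality. Restricting $f$ to the vectors supported in $S$ gives $\hat x=x^S(d)$. □

### 3.2 Bridges between supports

Fix $\varepsilon\ge0$. Call $(S,T)\in\mathcal I^2$ *admissible* if $V_S\ne V_T$. For such a pair, let $\theta\in[0,1)$ be the number whose $2N$ binary digits are the indicator vectors of $S$ and $T$, the lexicographically smaller one first. Thus $\theta$ is a multiple of $4^{-N}$, is symmetric in $S$ and $T$, and determines $\{S,T\}$.

Put $V=V_S+V_T$ and $z=u+\theta v$. For $b\in V$ and $t\in\mathbb R$, define

$$R(b)=K^4(1+\|b\|^2),\qquad p(b)=(X_T-X_S)b+R(b)z,$$

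$$Y_{ST}(b,t)=X_Sb+t\,p(b),\qquad Q_t=(1-t)P_S+tP_T .$$

We have $p(b)\in\ker A$, so $AY_{ST}(b,t)=b$. By (6),

$$\|(X_T-X_S)b\|_1\le R(b)/K^3,\qquad\|p(b)\|_1\le2KR(b). \tag{8}$$

Also $\|z\|_\infty\ge1/K$ by (5) and (6), so $p(b)\neq0$. For $0<t<1$ the operator $Q_t$ is positive definite on $V$, and $Q_t^{-1}$ denotes its inverse on $V$.

Let $P_V$ be the orthogonal projector onto $V$. To each $x\in\mathbb R^N$ we attach the *coordinates*

$$b=P_VAx,\qquad t=\min\Big\{\frac12,\ \frac{\langle x-X_Sb,\,p(b)\rangle}{\|p(b)\|^2}\Big\},\qquad r=x-Y_{ST}(b,t). \tag{9}$$

The bridge from $S$ to $T$ is $\Psi_{ST}(x)=+\infty$ if $t\le0$, and otherwise

$$\Psi_{ST}(x):=\lambda\big((1-t)\sharp S+t\sharp T\big)+\varepsilon t(1-t)+\tfrac12\langle b,Q_t^{-1}b-b\rangle+R(b)^2\,w(\|r\|_1). \tag{10}$$

Our penalty is

$$\boxed{\ \Phi_\varepsilon(x):=\min\Big\{\Theta(x),\ \min_{(S,T)\text{ admissible}}\Psi_{ST}(x)\Big\}.\ } \tag{11}$$

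It does not involve $d$. For the rest of this section, $\tilde G$ is defined with $\Phi_\varepsilon$.

The expression $\langle b,Q_t^{-1}b\rangle$ is the matrix-fractional term of the convex hull formulation in [18, Section 3.2], restricted to the segment joining two projectors. It allows a bridge to compare $g_S(d)$ with $g_T(d)$ without knowing $d$.

**Lemma 5** (values along a bridge). *Let $(S,T)$ be admissible, let $d\in\mathbb R^M$, and put*

$$m(t)=(1-t)g_S(d)+t\,g_T(d)+\varepsilon t(1-t).$$

1. *If $x=Y_{ST}(b,t)$ with $b\in V$ and $0<t\le\frac12$, then*
$$\tfrac12\|Ax-d\|^2+\Psi_{ST}(x)=m(t)+\tfrac12\big\langle b-Q_td,\ Q_t^{-1}(b-Q_td)\big\rangle. \tag{12}$$
2. *The continuous curve*
$$\Gamma(t)=\big((1-t)X_S+tX_T\big)Q_td+\min\{t,1-t\}\,R(Q_td)\,z,\qquad0\le t\le1,$$
*joins $x^S(d)$ to $x^T(d)$ and satisfies $\tilde G(\Gamma(t))\le m(t)$.*

*Proof.* The coordinates of $Y_{ST}(b,t)$ are $(b,t,0)$, and $Ax=b$. Since $Q_t^{-1}Q_td=P_Vd$, both sides of (12) expand to

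$$\tfrac12\|d\|^2-\langle b,d\rangle+\tfrac12\langle b,Q_t^{-1}b\rangle+\lambda\big((1-t)\sharp S+t\sharp T\big)+\varepsilon t(1-t).$$

For $0<t\le\frac12$ we have $\Gamma(t)=Y_{ST}(Q_td,t)$, and (12) gives the bound. For $\frac12\le t<1$ we have $\Gamma(t)=Y_{TS}(Q_td,1-t)$, and we apply (12) to $(T,S)$ at $1-t$. At the endpoints the bound follows from $\Phi_\varepsilon\le\Theta$. □

The next estimate shows that a bridge falls below the base penalty only very close to the points $Y_{ST}(b,t)$.

**Lemma 6** (bridges are narrow). *Let $x$ have coordinates $(b,t,r)$ with $t>0$. Put $R=R(b)$, $q=Q_t^{-1}b$ and $h=(P_T-P_S)q$. Then $\Psi_{ST}(x)\ge0$ and*

$$8\big(\Psi_{ST}(x)-\Theta(x)\big)\ \ge\ t\|h\|^2+R^2\big(\|r\|_1-t\big). \tag{13}$$

*In particular, $\Psi_{ST}(x)\le\Theta(x)$ implies $\|r\|_1\le t$ and $\|h\|\le R$.*

*Proof.* Since $b=(1-t)P_Sq+tP_Tq$,

$$\langle b,q-b\rangle=(1-t)\|P_Sq\|^2+t\|P_Tq\|^2-\|b\|^2=t(1-t)\|h\|^2 .$$

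So every term of (10) is nonnegative. Using $t\le\frac12$ and $\lambda N\le K$,

$$\Psi_{ST}(x)\ge\lambda\sharp S-tK+\tfrac t4\|h\|^2+R^2\|r\|_1 .$$

Next, $b=P_Sq+th$ gives $x=X_SP_Sq+tX_Sh+tp(b)+r$, and the first term is supported in $S$. By (6), (7) and (8),

$$\Theta(x)\le\lambda\sharp S+3K\big(tK\|h\|+2tKR+\|r\|_1\big).$$

Subtracting, and using $3K^2\|h\|\le\frac18\|h\|^2+18K^4$, we get

$$\Psi_{ST}(x)-\Theta(x)\ge\tfrac t8\|h\|^2+(R^2-3K)\|r\|_1-t\,(K+18K^4+6K^2R).$$

Since $R\ge K^4$ and $K\ge64$, we have $R^2-3K\ge R^2/8$ and $K+18K^4+6K^2R\le(19+6K^2)R\le R^2/8$. □

**Proposition 7** (regularity). *$\Phi_\varepsilon$ is locally Lipschitz, and $\tilde G$ is coercive for every $d$.*

*Proof.* See Appendix A. □

### 3.3 Minimizers of the relaxation

Let $\mathcal N$ be the set of $d$ such that $g_S(d)=g_T(d)$ for some admissible pair. For such a pair $P_S\ne P_T$, so $g_S-g_T$ is a nonzero polynomial. Hence $\mathcal N$ is closed and has measure zero.

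**Theorem 8** (all local minimizers are nearly global). *Let $\dim\ker A\ge2$. Assume either that $\varepsilon>0$ and $d\in\mathbb R^M$, or that $\varepsilon=0$ and $d\notin\mathcal N$. Then* (P1) *and* (P2) *hold, and every local minimizer $\hat x$ of $\tilde G$ satisfies*

$$\tilde G(\hat x)=G_{\ell_0}(\hat x)\le\min G_{\ell_0}+\varepsilon. \tag{14}$$

*In particular, for $\varepsilon>0$ the penalty $\Phi_\varepsilon$ is exact and $\operatorname{gap}(\Phi_\varepsilon)\le\varepsilon$.*

*Proof.* Under either assumption, each function $m$ of Lemma 5 is strictly concave or is affine and nonconstant. So it has no local minimizer in $(0,1)$. Let $\hat x$ be a local minimizer of $\tilde G$.

**Step 1: no bridge attains the minimum (11) at $\hat x$.** Suppose that $\Psi_{ST}(\hat x)=\Phi_\varepsilon(\hat x)$. Then $\hat x$ locally minimizes $f=\frac12\|A\cdot-d\|^2+\Psi_{ST}$. Its coordinates $(b,t,r)$ satisfy $t>0$ and, by Lemma 6, $\|r\|_1\le t\le\frac12$.

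We have $P_VAr=0$. Moreover $\langle r,p(b)\rangle=0$ if $t<\frac12$, and $\langle r,p(b)\rangle\ge0$ if $t=\frac12$. Hence, for $|s|<1$, the point $\hat x+sr$ has coordinates $(b,t,(1+s)r)$. If $r\neq0$, this gives

$$\frac{d^2}{ds^2}f(\hat x+sr)=\|Ar\|^2-2R(b)^2\|r\|_1^2<0,$$

a contradiction. Thus $\hat x=Y_{ST}(b,t)$.

Varying $b$ in (12) with $t$ fixed now shows that $b=Q_td$. Therefore $\hat x=\Gamma(t)$ and $\tilde G(\hat x)=m(t)$. For $s$ close to $t$,

$$m(s)\ge\tilde G(\Gamma(s))\ge\tilde G(\hat x)=m(t).$$

So $t\in(0,1)$ is a local minimizer of $m$, which is impossible.

**Step 2: proof of (P2) and (14).** By Step 1, $\Theta(\hat x)=\Phi_\varepsilon(\hat x)$, so Lemma 4 applies. It gives $\hat x=x^S(d)$ with $S=\sigma(\hat x)$, and $\tilde G(\hat x)=G_{\ell_0}(\hat x)=g_S(d)$. This proves (P2).

Let $T\in\mathcal I$. If $V_T=V_S$, then $g_T=g_S$. Otherwise $(S,T)$ is admissible, $\Gamma(0)=\hat x$ and $m(0)=\tilde G(\hat x)$. As in Step 1, $0$ is a local minimizer of $m$ on $[0,1]$, whence

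$$0\le m'(0)=g_T(d)-g_S(d)+\varepsilon .$$

With (4), this proves (14).

**Step 3: proof of (P1).** By Proposition 7, $\tilde G$ has global minimizers, and by (14) it equals $G_{\ell_0}$ at each of them. Conversely, a global minimizer of $G_{\ell_0}$ has independent support, so $\tilde G\le G_{\ell_0}$ there by (7). The two minimal values, and then the two sets of minimizers, coincide. □

**Corollary 9** (quantized data). *Let $A$ and $\lambda$ be integral, with $\dim\ker A\ge2$. Put $\Delta=\prod_i\max\{1,\|a_i\|^2\}$ and $\varepsilon=1/(4\Delta^2)$. For every $d\in\mathbb Z^M$, the local minimizers of $\tilde G$ are exactly the global minimizers of $G_{\ell_0}$.*

*Proof.* By Cramer's rule, $2\det(A_S^TA_S)\,g_S(d)$ is an integer. By Hadamard's inequality, $1\le\det(A_S^TA_S)\le\Delta$. Distinct values of $g_S(d)$ therefore differ by at least $1/(2\Delta^2)>\varepsilon$. A local minimizer has value $g_S(d)$ for some $S$ by Step 2, so (14) makes it global. The converse is (P1). □

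Here $\varepsilon$ has polynomial bit length, and $d$ is not required to be bounded. By rescaling, the corollary covers rational $A$ and $\lambda$ with data on any grid $k^{-1}\mathbb Z^M$.

### 3.4 Evaluation in polynomial time

**Lemma 10** (two entries identify a bridge). *Suppose that $\Psi_{ST}(x)\le\Theta(x)$. Then there are $i<j$ with $C_{ij}$ invertible such that $(\alpha,\beta)^T=C_{ij}^{-1}(x_i,x_j)^T$ satisfies*

$$\alpha>0\quad\text{and}\quad|\beta/\alpha-\theta|<\tfrac12\,4^{-N}.$$

*Proof.* Take $i,j$ from (5), and write

$$x=X_Sb+tR(b)z+e,\qquad e=t(X_T-X_S)b+r .$$

The entries $i$ and $j$ of $X_Sb$ vanish, and $C_{ij}^{-1}(z_i,z_j)^T=(1,\theta)^T$. By (8) and Lemma 6, $\|e\|_1\le tR(b)/K^3+t\le2tR(b)/K^3$. Hence, by (6),

$$(\alpha,\beta)=tR(b)\,(1+\xi_1,\ \theta+\xi_2),\qquad|\xi_1|,|\xi_2|\le2/K^2 .$$

It follows that $\alpha>0$ and $|\beta/\alpha-\theta|\le8/K^2<\frac124^{-N}$. □

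**Theorem 11** (tractability). *The penalties $\Phi_\varepsilon$ form a tractable family. Once $u$, $v$ and $K$ are fixed, an evaluation takes $O(N^2(M+N)^3)$ arithmetic operations and comparisons.*

*Proof.* The algorithm is as follows.

1. Compute $\Theta(x)$. This amounts to maximizing $\sum_{i\in S}(Kw(|x_i|)-\lambda)$ over the independent sets of a matroid, which the greedy algorithm does [4].
2. For each $i<j$ with $C_{ij}$ invertible and $\alpha>0$, find by bisection a multiple of $4^{-N}$ in $[0,1)$ nearest to $\beta/\alpha$. Read two sets $S,T$ from its digits. If they form an admissible pair, evaluate $\Psi_{ST}(x)$ and $\Psi_{TS}(x)$.
3. Return the least value found.

Every value computed occurs in (11). By Lemma 10, every bridge with $\Psi_{ST}(x)\le\Theta(x)$ is evaluated. So the output is $\Phi_\varepsilon(x)$. Each pair $(i,j)$ needs $O(N)$ comparisons and a bounded number of Gaussian eliminations and matrix products, which gives the operation count.

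Now let the parameters be rational, of bit length $L$, and obtain $u,v$ by Gaussian elimination. By Cramer's rule and Hadamard's inequality, the entries of $u$, $v$, $C_{ij}^{-1}$, $X_S$, $P_S$ and $P_V$ have bit length $\operatorname{poly}(L)$, uniformly in $S$ and $T$. We may thus take $K=2^{\operatorname{poly}(L)}$ with a fixed polynomial, without enumerating $\mathcal I$.

It remains to check rule 2 of Definition 1. Along a branch, $\alpha$, $\beta$ and $b$ are linear in $x$, $p(b)$ is quadratic, and $t$ is a quotient of polynomials of degree at most four. The vector $Q_t^{-1}b$ is found by elimination on the positive definite matrix $Q_t+I-P_V$. The intermediate entries are ratios of minors of the augmented matrix, with nonzero denominators. These minors have degree at most $M$ in $t$, degree at most one in $b$, and coefficients of polynomial length. All remaining quantities are formed from these by a bounded number of layers of products and of sums with polynomially many terms. Degrees and coefficient lengths therefore stay polynomial. □

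## 4 When A has nullity zero or one

The construction above used the fact that a plane contains exponentially many distinguishable directions. A line contains only two. We show that three evaluations of a tractable penalty then suffice to test local minimality at a random point. A small gap would turn this into a test of global minimality.

We use the following form of the PCP theorem [6, Proposition 2.1.2]. For some $\tau_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas in which each variable occurs in five clauses from such formulas in which at most a fraction $1-\tau_0$ of the clauses can be satisfied.

Form the usual graph $H$ of a formula, with one triangle per clause and an edge between contradictory literals. It has $n$ vertices and degree at most 6. Its independence number $\alpha(H)$ is the largest number of simultaneously satisfiable clauses. Thus, for some rational $\tau\in(0,\frac16)$, it is NP-hard to distinguish

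$$\text{(Y)}\quad\alpha(H)=n/3\qquad\text{from}\qquad\text{(N)}\quad\alpha(H)\le(\tfrac13-2\tau)n .$$

With $W$ the adjacency matrix of $H$ and $\mathbf 1$ the all-ones vector, put

$$E=\tfrac1n\mathbf 1\mathbf 1^T-W-(\tfrac13-\tau)I,\qquad A_0=I-\eta E. \tag{15}$$

Note that $\|E\|\le8$.

**Lemma 12.** *There is a rational constant $\eta\in(0,\frac1{64}]$ with the following property. Let $A=A_0$, $\lambda=\frac12$, $y\in[1,1+\eta^2]^n$ and $d=A_0y$. In case* (N), *$y$ is a global minimizer of $G_{\ell_0}$. In case* (Y), *$G_{\ell_0}(y)-\min G_{\ell_0}\ge\eta\tau n/6$.*

*Proof.* See Appendix B. □

**Theorem 13** (the threshold is sharp). *There is an absolute constant $c>0$ such that the following holds for $\nu=0$ and for $\nu=1$. Suppose that a tractable family of penalties satisfies* (P1) *for all $d$, and $\operatorname{gap}(\Phi)\le c\lambda N$, for all rational $\lambda>0$ and all rational $A$ with nonzero columns, $\dim\ker A=\nu$ and $\kappa(A)\le2$. Then* NP = RP.

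*Proof.* Take $c=\eta\tau/7$ and $\lambda=\frac12$. Given $H$, define $A$ and a parametrization $x(y,s)$, for $(y,s)\in\mathbb R^n\times\mathbb R$, as follows.

- If $\nu=0$, let $A=A_0$ and $x(y,s)=y$.
- If $\nu=1$, append to $A_0$ a copy of its first column, and let $x(y,s)=(y_1+s,y_2,\dots,y_n,-s)$.

In both cases $Ax(y,s)=A_0y$ and $\kappa(A)\le\sqrt2\,\frac{1+8\eta}{1-8\eta}\le2$. Repeating a column does not change $\min G_{\ell_0}$, so Lemma 12 applies to $x(y,0)$. Let $\Phi$ be the penalty for $(A,\lambda)$, and put

$$\psi(y,s)=\Phi(x(y,s))-\Phi(0)-\lambda n .$$

**The test.** Over all branches of the algorithm for $\psi$, collect the numerators and denominators of all quantities that are tested or returned. Discard the zero polynomial. We obtain a set $\mathcal F$ of integer polynomials in $(y,s)$ whose signs determine the sign of $\psi$.

For some $\pi=\operatorname{poly}(n)$, this set has at most $2^\pi$ members, each of degree at most $\pi$ and with absolute coefficients summing to at most $2^\pi$. We do not need to compute $\mathcal F$. Enlarge $\pi$ so that $Z:=4^\pi\ge\eta^{-2}$, and set $\delta=Z^{-2\pi-2}$.

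Draw the entries of $y$ independently and uniformly from $\{1+k/Z^2:1\le k\le Z\}$. Test whether

$$\psi(y,0)=0,\qquad\psi(y,\delta)\ge0,\qquad\psi(y,-\delta)\ge0. \tag{16}$$

This takes polynomial time on a Turing machine. In the analysis below, $d=A_0y$.

**Case (N).** By Lemma 12, $x(y,0)$ minimizes $G_{\ell_0}$, with value $\lambda n$. The residual vanishes at every $x(y,s)$, so Lemma 2 gives $\psi(y,s)=\tilde G(x(y,s))-\min\tilde G$. By (P1), the test always succeeds.

**Case (Y).** Write each $f\in\mathcal F$ as $s^j\big(f_0(y)+sf_1(y,s)\big)$, with $f_0$ a nonzero polynomial. By the Schwartz–Zippel lemma [12], the probability that some $f_0$ vanishes at $y$ is at most $2^\pi\pi/Z\le\frac12$.

Assume that none vanishes. Then $|f_0(y)|\ge Z^{-2\pi}$, while $|f_1(y,s)|\le Z$ for $|s|\le1$. So $f_0+sf_1$ has the sign of $f_0(y)$ at $(y,\pm\delta)$. By continuity, it also has this sign near $(y,0)$. Consequently, for all $(y',s')$ near $(y,0)$, every $f\in\mathcal F$ has the same sign at $(y',s')$ as at $(y,\delta\operatorname{sign}s')$. The same is then true of $\psi$.

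If (16) held, $x(y,0)$ would therefore be a local minimizer of $\Phi$. Having zero residual, it would be a local minimizer of $\tilde G$. Since $N\le2n$, Lemma 12 would give $\operatorname{gap}(\Phi)\ge\eta\tau n/6>c\lambda N$, contrary to the hypothesis. So the test fails with probability at least $\frac12$.

Accepting exactly when (16) fails is a one-sided randomized algorithm for an NP-hard problem. □

**Remark 14.** *The obstruction is purely computational.* For any $A$, let $\Phi_\varepsilon$ be the penalty (11) for the matrix $(A,0,0)$, with $\varepsilon>0$, and put $\Phi(x)=\min_{s\in\mathbb R^2}\Phi_\varepsilon(x,s)$. By Proposition 7, the minimizing $s$ exist and stay bounded for bounded $x$, so $\Phi$ is locally Lipschitz. A local minimizer $\hat x$ of the relaxation lifts to a local minimizer $(\hat x,s)$ of the enlarged one. Its support is independent, so $s=0$. By Theorem 8, $\Phi$ is exact with gap at most $\varepsilon$.

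**Remark 15.** *Section 3 does not make (1) easy to solve.* Append two copies of a column to $A_0$, and take $y=\mathbf 1$, $d=A_0y$ and $0<\varepsilon<\eta\tau n/6$. By Theorem 8 and Lemma 12, $(y,0,0)$ is a local minimizer of $\tilde G$ in case (N) and is not one in case (Y). Recognizing a local minimizer of our relaxation is thus coNP-hard, as it is in nonconvex quadratic programming [10].

## 5 Analysis of known penalties

### 5.1 Separable exact penalties

For unit columns, the CEL0 penalty is $\Phi_{\rm CEL0}(x)=\sqrt{2\lambda}\|x\|_1-\frac12\|x\|^2$ near the origin. Every penalty in the class of [16] satisfies $\Phi(0)=0$ and $\Phi\ge\Phi_{\rm CEL0}$. So does the quadratic envelope of $\lambda\|\cdot\|_0$ in its range of exactness [1].

**Proposition 16.** *For every $C>0$ there is $A\in\mathbb R^{2\times4}$ with unit columns such that every penalty with $\Phi(0)=0$ and $\Phi\ge\Phi_{\rm CEL0}$ has $\operatorname{gap}(\Phi)\ge C\lambda$.*

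*Proof.* Take the columns $(\cos\vartheta,\pm\sin\vartheta)^T$, each twice, and $d=(0,\sqrt\lambda/\sin\vartheta)^T$. Then $|\langle a_i,d\rangle|=\sqrt\lambda$ for all $i$. Near the origin,

$$\tilde G(x)-\tilde G(0)\ge(\sqrt2-1)\sqrt\lambda\,\|x\|_1-\tfrac12\|x\|^2\ge0,$$

so $0$ is a local minimizer. But $G_{\ell_0}(0)=\lambda/(2\sin^2\vartheta)$, whereas $\min G_{\ell_0}\le2\lambda$. Take $\vartheta>0$ small. □

These matrices have nullity two, so $\operatorname{gap}(\Phi_\varepsilon)\le\varepsilon$ on all of them.

### 5.2 MCP on well-conditioned matrices

Suppose that $A$ has nonzero columns. Choose rational slopes $\mu_i$ with $\sqrt{2\lambda}\|a_i\|<\mu_i\le2\sqrt\lambda\|a_i\|$, and put

$$\Phi_{\rm MCP}(x)=\lambda\sum_i\Big(1-\big(1-\mu_i|x_i|/(2\lambda)\big)_+^2\Big).$$

This penalty is tractable, and it is exact by [16, Proposition 21].

**Proposition 17.** $\operatorname{gap}(\Phi_{\rm MCP})\le(2\kappa(A)^2+1)\lambda N$.

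*Proof.* Let $\hat x$ be a local minimizer and $e=A\hat x-d$. The penalty is $\mu_i$-Lipschitz in $x_i$, so $|\langle a_i,e\rangle|\le\mu_i$. Hence $\|A^Te\|^2\le4\lambda N\|A\|^2$. With $P$ the orthogonal projector onto $\operatorname{ran}A$, this gives $\|Pe\|^2\le4\kappa(A)^2\lambda N$. The part of the residual orthogonal to $\operatorname{ran}A$ does not depend on $x$. Therefore $G_{\ell_0}(\hat x)-\min G_{\ell_0}\le\frac12\|Pe\|^2+\lambda N$. □

On the matrices of Theorem 13, MCP thus has gap at most $9\lambda N$. Unless NP = RP, this worst-case guarantee is optimal among tractable exact penalties, up to a constant factor.

## 6 Conclusion

As soon as the kernel of $A$ contains a plane, neither exactness, nor independence of the data, nor polynomial-time evaluation forces a relaxation to keep poor local minimizers. The gap can be made arbitrarily small (Theorems 8 and 11), though never zero (Proposition 3). For nullity zero or one, the best tractable worst-case gap on well-conditioned matrices has order $\lambda N$ unless NP = RP, and a separable penalty already attains it (Theorem 13 and Proposition 17).

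These results have two limitations. First, $\Phi_\varepsilon$ has exponentially large slopes and exponentially narrow valleys, and we do not propose it as a numerical method. It shows that the local minimizers removed by a relaxation cannot be the only criterion for ranking penalties, since the cost of finding a descent direction must also be counted. Second, Theorem 13 concerns the algebraic model of Definition 1. We do not know whether it extends to all penalties that can be approximated in polynomial time.

## A Proof of Proposition 7

**Local Lipschitz continuity.** We have $\Phi_\varepsilon=\Theta+\min_{(S,T)}f_{ST}$, where $f_{ST}=\min\{\Psi_{ST}-\Theta,0\}$. Since $\Theta$ is Lipschitz, it suffices to treat one function $f=f_{ST}$ on an open ball $U$. The coordinates (9) are bounded and Lipschitz on $U$, because $p$ is polynomial and does not vanish.

The function $f$ is continuous on $\{t>0\}$ and is zero elsewhere. By (13),

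$$-\tfrac18R(b)^2\max\{t,0\}\le f\le0,$$

so $f$ is continuous everywhere.

On the open set $O=\{x\in U:f(x)<0\}$ we have $f=\Psi_{ST}-\Theta$. All terms of this expression are Lipschitz on $U$, except possibly $k(b,t)=\frac12\langle b,Q_t^{-1}b\rangle$. The function $k$ is smooth on $V\times(0,1)$. In the notation of Lemma 6,

$$\nabla_bk=q,\qquad\partial_tk=-\tfrac12\langle q,h\rangle .$$

On $O$, Lemma 6 gives $\|h\|\le R(b)$, so $h$ is bounded. Since $Q_{1/2}q=b+(\frac12-t)h$, the vector $q\in V$ is bounded too.

Thus $f$ is Lipschitz near every point of $O$, with a constant that does not depend on the point. It is also continuous on $U$ and vanishes on $U\setminus O$. Cutting a segment of $U$ at its first and last points outside $O$, if there are any, shows that $f$ is Lipschitz on $U$ with the same constant.

**Coercivity.** Since $\Phi_\varepsilon\ge0$, the vector $Ax$ is bounded on a sublevel set of $\tilde G$. Where a set $S$ in (7) attains the minimum (11), the entries of $x$ outside $S$ are bounded. The injectivity of $A_S$ then bounds the other entries. Where a bridge attains the minimum, $b=P_VAx$ is bounded and $\|r\|_1\le t\le\frac12$, so $x=Y_{ST}(b,t)+r$ is bounded. There are finitely many sets and bridges, so the sublevel set is bounded. □

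## B Proof of Lemma 12

For $D\subseteq\mathbb I_n$, let $k=\sharp D$, let $\mathbf 1_D$ be its indicator vector, and put

$$\Delta_D=\min\{\|A_0\zeta\|^2:\ \zeta_i=y_i\text{ for all }i\in D\}.$$

Writing $x=y-\zeta$ for a vector that vanishes on $D$, we obtain

$$G_{\ell_0}(y)-\min G_{\ell_0}=\tfrac12\max_D\,(k-\Delta_D). \tag{17}$$

Let $\bar y$ agree with $y$ on $D$ and vanish elsewhere, and put $J=\|\bar y\|^2-2\eta\langle\bar y,E\bar y\rangle$. The choice $\zeta=\bar y$ gives $\Delta_D\le J+64\eta^2\|\bar y\|^2$. For $\zeta=\bar y+\xi$ with $\xi$ supported outside $D$, the bounds $\|E\|\le8$ and $\eta\le\frac1{64}$ give

$$\|A_0\zeta\|^2\ge\|\zeta\|^2-2\eta\langle\zeta,E\zeta\rangle\ge J+\tfrac12\|\xi\|^2-32\eta\|\bar y\|\|\xi\|\ge J-512\eta^2\|\bar y\|^2 .$$

Since $\|\bar y-\mathbf 1_D\|\le\eta^2\sqrt k$, there is an absolute constant $C_0$ such that

$$\big|\,k-\Delta_D-2\eta\langle\mathbf 1_D,E\mathbf 1_D\rangle\,\big|\le C_0\eta^2k. \tag{18}$$

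Fix a rational $\eta$ with $0<\eta\le\min\{\frac1{64},\tau/C_0\}$. The right-hand side of (18) is then at most $\eta\tau k$. If $D$ spans $e(D)$ edges, then

$$\langle\mathbf 1_D,E\mathbf 1_D\rangle=k^2/n-2e(D)-(\tfrac13-\tau)k .$$

**Case (N).** Deleting one end of each edge in $D$ leaves an independent set of $H$, so $k\le\alpha(H)+e(D)$. Hence $k^2/n\le(\frac13-2\tau)k+e(D)$, and $\langle\mathbf 1_D,E\mathbf 1_D\rangle\le-\tau k$. By (18), $k-\Delta_D\le0$ for every $D$. By (17), $y$ is a global minimizer.

**Case (Y).** For an independent set $D$ of $H$ with $k=n/3$, we have $\langle\mathbf 1_D,E\mathbf 1_D\rangle=\tau k$. By (18), $k-\Delta_D\ge\eta\tau n/3$, and (17) gives the claim. □
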